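# Predicting from projections of a joint PMF: a sharp rank threshold without identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that complete a low-rank joint probability mass function (PMF) from its marginals are usually justified by identifiability, which requires generic or well-conditioned factors. We ask what marginals of a fixed order $d\ge2$ can deliver when only the non-negative rank $F$ is restricted. The task is to predict a random variable of a record from $s-1$ randomly chosen others, in squared loss. We prove that the Bayes risk can be approached uniformly over all rank-$F$ PMFs if and only if $F=o(s^{\lfloor d/2\rfloor})$. For bounded alphabets, the same threshold with $s=N$ governs completion of a PMF of $N$ variables within Kullback–Leibler divergence $o(N)$. An explicit polynomial-time predictor attains the threshold. It also competes with the best $F$-class description of an arbitrary PMF. For quadruples we determine the minimax excess risk, $\min(1,\sqrt F/s)$ for large $F$ and $s$, up to a factor $O(\log^2s)$. For every polynomially growing rank and every $\delta>0$, some fixed order gives excess risk $O(s^{\delta-1})$. These last two bounds use exact marginals and predictors that we do not claim to be efficient.

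## I. Introduction

Suppose that records consist of $N$ discrete variables, such as the ratings that a user gives to $N$ items. The training records are sparse, so that reliable statistics exist only for groups of at most $d$ variables. A new record shows many more than $d$ entries, and we wish to predict one that is missing. How close can we come to a predictor that knows the full joint PMF?

Kargas and Sidiropoulos [1] proposed fitting a non-negative Canonical Polyadic Decomposition (CPD) of rank $F$ to the marginals and predicting with the fitted PMF. They gave identifiability conditions for triples and compared pairs, triples and quadruples experimentally. They also suggested that the method approximates well when identifiability is not guaranteed.

Most guarantees in this area assume more than low rank. They require generic factors [2], [3], geometric conditions on the factors [4], incoherence [5], separation [6], or good conditioning [7]. Without such assumptions, exact recovery needs marginals of order proportional to $F$ [8]. An entropy argument, as in [9], shows that predicting from just $d-1$ entries has excess risk at most $(\log F)/d$. This bound does not vanish for fixed $d$.

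We show that prediction does not need identifiability, and we find the largest rank that each order can handle. In the worst case, pairs and triples both handle ranks $F=o(s)$. Quadruples and quintuples handle $F=o(s^2)$, and each further pair of orders gains another factor $s$. The predictor is a sequence of tensor contractions and fits no CPD. This matters, because even an exact rank-3 fit to all quadruples can have non-vanishing excess risk. We then obtain faster rates below the threshold, including the optimal rate for quadruples up to logarithms.

The closest earlier work is that of Diakonikolas and Kane [10]. From moments of order $2t$ of $F$ hidden vectors, they construct a cover whose logarithmic size is roughly $F^{1/t}$. Marginals do not supply these moments: every moment in which a variable is repeated is missing. Our faster rates follow their covering strategy, and the new work lies in overcoming this obstacle.

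Our efficient predictor adapts the $p$-norm algorithm [11], [12]. Even $p$-norms are also evaluated through tensors in [13], and moment bounds on subpopulation means are standard in robust statistics [14]. The lower bound uses the classical construction of limited independence from BCH codes [15].

### A. Notation

$\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Logarithms are natural unless marked. $C$ denotes an absolute constant and $C_t$ a constant depending only on $t$; both may change from line to line. The *marginals of order $d$* are the PMFs of all sets of at most $d$ variables.

## II. Latent Variable Models and Prediction Preliminaries

Let $X_n$ take $I_n\ge2$ values, let $I=\max_nI_n$, and let $P$ be the joint PMF. Let $\mathbf x_n\in\mathbb R^{I_n}$ be the indicator vector of $X_n$, and stack these vectors into $\mathbf x$. A *profile* is a stacked vector $\mathbf a=(\mathbf a_1,\dots,\mathbf a_N)$ of PMFs.

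For any variable $H$ with at most $F$ values, jointly distributed with $X$, put
$$\lambda_f=\mathbb P(H=f),\qquad \mathbf a^f=\mathbb E[\mathbf x\mid H=f],\qquad D(H)=\tfrac1N\,\mathbb E\|\mathbf x-\mathbf a^H\|^2 .$$
Values of probability zero are discarded. The PMF $P$ has *rank at most $F$* if $H$ can be chosen so that the $X_n$ are independent given $H$. This is the naive Bayes model. Equivalently, $P=\sum_f\lambda_f\,\mathbf a_1^f\otimes\cdots\otimes\mathbf a_N^f$ is a non-negative CPD.

Let $2\le s\le N$, and let $(n_1,\dots,n_s)$ be a uniformly random tuple of distinct indices, independent of $(X,H)$. A predictor sees the tuple and $X_{n_1},\dots,X_{n_{s-1}}$, and returns a PMF $\hat{\mathbf p}$. Its risk is $L=\mathbb E\|\mathbf x_{n_s}-\hat{\mathbf p}\|^2$. The true conditional PMF $\mathbf p^*$ attains the Bayes risk $L^*$, and $L-L^*=\mathbb E\|\hat{\mathbf p}-\mathbf p^*\|^2$. For bounded alphabets, vanishing excess risk therefore gives asymptotically optimal decisions under every bounded loss.

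Under the naive Bayes model,
$$L=D(H)+\mathbb E\|\hat{\mathbf p}-\mathbf a^H_{n_s}\|^2,\qquad 0\le L^*-D(H)\le\frac{\log F}{s}.\tag{1}$$
The identity follows from conditional independence. For the last inequality, let $e_j$ be the value of $L^*-D(H)$ when $s$ is replaced by $j$. More observations cannot increase the Bayes risk, so $e_j$ is non-increasing. By Pinsker's inequality, $e_j$ is at most the mutual information between $H$ and $X_{n_j}$, given the indices and the earlier entries. These informations sum to at most $\log F$.

We construct predictors from *sequential rules*. Such a rule visits a known set $T$ of variables one at a time, and outputs a PMF $\mathbf p_n$ before seeing $X_n$. It has *regret* $\rho$ relative to $H$ if, for every order of the visits,
$$\mathbb E\sum_{n\in T}\|\mathbf x_n-\mathbf p_n\|^2\le\mathbb E\sum_{n\in T}\|\mathbf x_n-\mathbf a_n^H\|^2+\rho .$$

**Lemma 1.**

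(i) Rules with regret $\rho$ for all sets of size $s$ give a predictor with $L\le D(H)+\rho/s$.

(ii) Under the naive Bayes model, a rule with regret $\rho>0$ for all $N$ variables gives a joint PMF $Q$ with $\mathrm{KL}(P\|Q)\le4I\sqrt{\rho N}$. If all entries of the $\mathbf a^f$ are at least a given $\beta>0$, it gives one with $\mathrm{KL}(P\|Q)\le\rho/\beta$.

(iii) A finite list $\mathcal C$ of profiles gives a rule with regret $\mathbb E\operatorname{dist}^2(\mathbf a^H,\mathcal C)+4\log|\mathcal C|$.

*Proof.* (i) Take $T=\{n_1,\dots,n_s\}$. For each $j\le s$, run the rule on $n_1,\dots,n_{j-1}$ and then ask it for $n_s$. Given $T$, this sequence has the law of $n_1,\dots,n_j$. Average the $s$ answers and use convexity.

(ii) Here $\sum_n\mathbb E\|\mathbf p_n-\mathbf a_n^H\|^2\le\rho$. If $Q$ has successive conditional PMFs $\mathbf q_n$, then convexity, the chain rule and $\mathrm{KL}\le\chi^2$ give
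$$\mathrm{KL}(P\|Q)\le\sum_n\mathbb E\frac{\|\mathbf a_n^H-\mathbf q_n\|^2}{\min_i\mathbf q_n(i)} .$$
If $\rho\le N$, take $\mathbf q_n=(1-\gamma)\mathbf p_n+\gamma\mathbf 1/I_n$ with $\gamma=\sqrt{\rho/N}$. The right side is at most $(I/\gamma)(\sqrt\rho+\gamma\sqrt N)^2=4I\sqrt{\rho N}$. If $\rho>N$, take $Q$ uniform. For the second claim, project $\mathbf p_n$ onto the PMFs whose entries are at least $\beta$.

(iii) The function $\mathbf p\mapsto\exp(-\|\mathbf p-\mathbf x_n\|^2/4)$ is concave on the simplex. Average the profiles in $\mathcal C$ with weights proportional to $\exp(-\text{past loss}/4)$. The total loss is then at most $\|\mathbf x-\mathbf c\|^2+4\log|\mathcal C|$ for every $\mathbf c\in\mathcal C$ [16, Ch. 3]. Choose $\mathbf c$ nearest to $\mathbf a^H$. It is a function of $H$, so $\mathbb E\|\mathbf x-\mathbf c\|^2=\mathbb E\|\mathbf x-\mathbf a^H\|^2+\mathbb E\|\mathbf a^H-\mathbf c\|^2$. ∎

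## III. Problem Formulation

Fix $N$ and the alphabets. A method receives $F$ and the marginals of order $d$, and nothing else about $P$. Define
$$\mathcal E_d(F,s)=\inf_{\text{methods}}\ \sup_{\operatorname{rank}P\le F}(L-L^*),\qquad
\mathcal K_d(F,N)=\inf_{\text{methods}}\ \sup_{\operatorname{rank}P\le F}\mathrm{KL}(P\|Q).$$
In the first case the method returns a predictor. In the second it returns a joint PMF $Q$, whose rank is unrestricted.

Our first result makes no assumption on $P$.

**Theorem 1.** Let $t\ge1$. There is a predictor that uses the marginals of order $2t$ and $O(ts(sI)^{2t})$ arithmetic operations, such that for every $P$ and every $H$ with at most $F$ values,
$$L\le D(H)+2\sqrt{2tF^{1/t}/s}.$$
The bound holds with $5$ in place of the leading $2$ if each marginal is known only within $\ell_1$ error $s^{-2t}/2$. In particular,
$$\mathcal E_{2t}(F,s)\le2\sqrt{2tF^{1/t}/s},\qquad \mathcal K_{2t}(F,N)\le6IN\,(2tF^{1/t}/N)^{1/4}.$$

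**Theorem 2.** Let $t\ge1$. If $F$ and $s$ exceed a constant depending only on $t$, then for all $N\ge s$ and all alphabets,
$$\mathcal E_{2t+1}(F,s)\ge\tfrac1{128}\min(1,F^{1/t}/s),\qquad\mathcal K_{2t+1}(F,N)\ge\tfrac1{64}\min(N,F^{1/t}).$$

Both minimax quantities are non-increasing in $d$, so the two theorems locate the threshold.

**Corollary 1.** Fix $d\ge2$. As $s\to\infty$, with arbitrary $N\ge s$ and arbitrary alphabets,
$$\mathcal E_d(F,s)\to0\iff F=o(s^{\lfloor d/2\rfloor}).$$
As $N\to\infty$ with $I$ bounded, $\mathcal K_d(F,N)=o(N)$ if and only if $F=o(N^{\lfloor d/2\rfloor})$.

Exact low rank and exact marginals allow faster rates.

**Theorem 3.** For all $F$, all $2\le s\le N$ and all alphabets,
$$\mathcal E_4(F,s)\le C\sqrt F\,\frac{\log^2s}{s}.$$

By Theorem 2 this is optimal up to $O(\log^2s)$ for large $F\le s^2$, even among methods that see all quintuples. Triples cannot do better than order $\min(1,F/s)$.

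**Theorem 4.** For all integers $0\le u<t$, all $F$, all $2\le s\le N$ and all alphabets,
$$\mathcal E_{2t}(F,s)\le\frac{C_t}{s}\Big(F^{1/(u+1)}\log s+(Fs^u)^{1/t}\Big).$$

Suppose that $F\le s^\alpha$ and $\delta>0$. Choosing $u>\alpha/\delta$ and $t>\max(u,(\alpha+u)/\delta)$ gives excess risk $O(s^{\delta-1})$.

Theorems 3 and 4 are proved by bounding regret, so Lemma 1(ii) applies to them as well. In particular, if all conditional probabilities are at least $\beta$, quadruples determine a $Q$ with $\mathrm{KL}(P\|Q)\le C\beta^{-1}\sqrt F\log^2N$.

## IV. Prediction Based on the p-Norm Algorithm

We describe a sequential rule for a set $T$ of $s$ variables, with all vectors restricted to $T$. Let $\mathbf x'$ be an independent copy of $\mathbf x$. For a fixed vector $\mathbf z$, define
$$U(\mathbf z)=1+\mathbb E\langle\mathbf z,\mathbf x'\rangle^{2t},\qquad\mathbf g_n(\mathbf z)=\mathbb E\big[\langle\mathbf z,\mathbf x'\rangle^{2t-1}\mathbf x_n'\big].$$
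Expanding the powers writes each expectation as a sum of at most $s^{2t}$ contractions of marginals of order $2t$.

Set $\eta=\sqrt{F^{1/t}/(2ts)}$ and start from $\mathbf z=\mathbf 0$. When variable $n$ is visited, do the following.

1. Compute $\mathbf v_n=\eta\,\mathbf g_n(\mathbf z)/U(\mathbf z)^{1-1/t}$.
2. Output the Euclidean projection $\mathbf p_n$ of $\mathbf v_n$ onto the probability simplex.
3. Observe $X_n$, and set block $n$ of $\mathbf z$ to $\mathbf r_n=\mathbf x_n-\mathbf p_n$.

*Proof of Theorem 1.* Let $\Phi=\frac12U^{1/t}$, so that $\mathbf v_n$ is block $n$ of $\eta\nabla\Phi(\mathbf z)$.

For $p\ge2$, the second derivative of $\frac12\|w\|_p^2$ in a direction $h$ is at most $(p-1)\|w\|_p^{2-p}\int|w|^{p-2}h^2$. By Hölder's inequality this is at most $(p-1)\|h\|_p^2$. Now $\Phi$ is half a squared $L^{2t}$ norm, on the sample space with one extra atom, and $|\langle\mathbf r_n,\mathbf x_n'\rangle|\le1$. Each update therefore increases $\Phi$ by at most $\langle\mathbf r_n,\mathbf v_n\rangle/\eta+(2t-1)/2$. Since $\Phi(\mathbf 0)=\frac12$, the final $\mathbf z$ satisfies
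$$\sum_n\langle\mathbf r_n,\mathbf v_n\rangle\ge\eta\,\Phi(\mathbf z)-\eta ts.\tag{2}$$

Jensen's inequality within class $f$ gives $\lambda_f\langle\mathbf z,\mathbf a^f\rangle^{2t}\le U(\mathbf z)$ for every $\mathbf z$. Hence
$$\langle\mathbf z,\mathbf a^f\rangle\le\lambda_f^{-1/(2t)}\sqrt{2\Phi(\mathbf z)}.\tag{3}$$

The projection satisfies $\langle\mathbf r_n,\mathbf v_n-\mathbf p_n\rangle\le0$, so
$$\|\mathbf x_n-\mathbf p_n\|^2-\|\mathbf x_n-\mathbf a_n^f\|^2\le2\langle\mathbf r_n,\mathbf a_n^f-\mathbf p_n\rangle\le2\langle\mathbf r_n,\mathbf a_n^f-\mathbf v_n\rangle .$$
Sum over $n$ and use (2) and (3). For every record and every $f$, the sum is at most
$$2\lambda_f^{-1/(2t)}\sqrt{2\Phi}-2\eta\Phi+2\eta ts\le\lambda_f^{-1/t}/\eta+2\eta ts .$$
Take $f=H$. By concavity,
$$\mathbb E\lambda_H^{-1/t}=\sum_f\lambda_f^{1-1/t}\le F^{1/t}.\tag{4}$$
The regret is thus at most $2\sqrt{2tF^{1/t}s}$. Lemma 1 and (1) give the claims for exact marginals. The resulting predictor performs $O(s)$ steps of the rule.

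Now suppose the marginals have the stated errors. The entries of $\mathbf z$ lie in $[-1,1]$, so the computed quantities satisfy $|\hat U-U|\le\frac12$ and $\|\hat{\mathbf g}_n-\mathbf g_n\|_1\le\frac12$. Also $U\ge1$ and $\|\mathbf g_n\|_1\le U$. With $\theta=1-1/t$, the mean value theorem gives
$$\|\hat{\mathbf v}_n-\mathbf v_n\|_1\le\eta\big[\tfrac12(U/2)^{-\theta}+\tfrac12U(U/2)^{-\theta-1}\big]\le3\eta .$$
This adds at most $6\eta s\le3\sqrt{2tF^{1/t}s}$ to the regret. ∎

## V. Worst-Case Examples

### A. An Exact Fit Can Predict Poorly

Take binary variables with $\mathbb P(X_n=1\mid H=j)=\frac14+\frac j{10}$ for $j=0,\dots,5$. Let $P$ use the even $j$ and $P'$ the odd $j$, each with weights $\binom5j/16$. A fifth finite difference annihilates polynomials of degree four, so $P$ and $P'$ have the same marginals of order four.

Thus $P'$ is a rank-3 global minimizer of the coupled fitting criterion of [1] for the quadruples of $P$. It always predicts a probability of at least $0.35$. The class $j=0$ and (1) show that its excess risk under $P$ is at least $1/800-(\log3)/s$.

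### B. Proof of Theorem 2

Let $K=2^m$ be the largest power of two not exceeding $\min(s,(F/2)^{1/t})$. Then $K\ge\frac14\min(s,F^{1/t})$.

For $\alpha\in\mathbb F_K$, write $h_\alpha=(1,\alpha,\alpha^3,\dots,\alpha^{2t-1})$ as a vector in $\mathbb F_2^{1+mt}$. Any $2t+1$ or fewer of these vectors are linearly independent. Indeed, by squaring, a vanishing sum would give $\sum\alpha^j=0$ for all $0\le j\le2t$, which a Vandermonde matrix rules out. For uniform $w\in\mathbb F_2^{1+mt}$, the signs $(-1)^{w\cdot h_\alpha}$ are therefore uniform and $(2t+1)$-wise independent.

Split the variables into $K$ groups of nearly equal size, indexed by $\alpha$. Use two symbols $\pm1$ from each alphabet. For $\omega\in\{\pm1\}^K$ and $0<b\le\frac12$, define $P_\omega$ as follows. Draw $w$, put $\sigma_\alpha=\omega_\alpha(-1)^{w\cdot h_\alpha}$, and draw the variables independently, with mean $b\sigma_\alpha$ in group $\alpha$.

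Each $P_\omega$ has rank at most $2K^t\le F$. All have the same marginals of order $2t+1$, so a method returns the same answer for all $\omega$. We average over uniform $\omega$, which makes $\sigma$ uniform on $\{\pm1\}^K$.

For prediction, take $b^2=K/(4s)$. On average, at most $s/K$ observed variables lie in the group $\alpha$ of the target. The information that they carry about $\sigma_\alpha$ is at most $b^2$ times their number, and the other groups carry none. By Pinsker's inequality, the posterior mean $\tau$ of $\sigma_\alpha$ satisfies $\mathbb E\tau^2\le2b^2s/K=\frac12$. Every predictor therefore has
$$\mathbb E\|\hat{\mathbf p}-\mathbf a^H_{n_s}\|^2\ge\tfrac{b^2}2(1-\mathbb E\tau^2)\ge\frac K{16s}.$$
By (1), its average excess risk is at least $(K/16-\log(2K^t))/s$. For large $K$ this is at least $K/(32s)$.

For completion, define $K$ with $s=N$ and take $b=\frac12$. Write $\mathrm{MI}$ for mutual information. One variable from each group gives $\mathrm{MI}(\sigma;X)\ge K/8$. For every $Q$,
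$$\mathbb E_\omega\mathrm{KL}(P_\omega\|Q)\ge \mathrm{MI}(\omega;X)=\mathrm{MI}(\sigma;X)-\mathrm{MI}(\sigma;X\mid\omega)\ge K/8-\log(2K^t).$$
For large $K$ this is at least $K/16$. ∎

## VI. Faster Rates by Covering the Profiles

Restricting to a subset of the variables does not increase the rank. By Lemma 1(i) we may therefore take $N=s$. By Lemma 1(iii), it suffices to construct from the marginals a short list of profiles that approximates $\mathbf a^H$.

We fix a *reference model*, with weights $\lambda_g^\circ$ and profiles $\mathbf b^g$, that has rank at most $F$ and matches the given marginals. One exists because the true model qualifies. Its choice depends only on the marginals and $F$.

### A. Rank-One Tensors Near a Thin Subspace

Let $k\ge1$. Call a subspace $S$ of symmetric tensors of order $t$ on $\mathbb R^J$ *$k$-thin* if
$$\dim(\mathbf G^{\otimes t}S)\le km^{t-1}\quad\text{for all }m\ge k\text{ and all }\mathbf G\in\mathbb R^{m\times J}.$$
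The next lemma plays the role of the covering theorem of [10]. It tolerates a constant relative error, and it allows $\dim S$ to grow with $J$.

**Lemma 2.** There is $c_t>0$ with the following property. Let $S$ be $k$-thin. Let $\mathcal U$ be a set of vectors satisfying $\|\mathbf u\|\le R$ and $\operatorname{dist}(\mathbf u^{\otimes t},S)\le c_tR^t$. Then $\mathcal U$ can be partitioned into at most $\exp(C_tk)$ sets of diameter at most $R/2$.

We use two standard facts [17].

- *Johnson–Lindenstrauss lemma.* There is an absolute $C_0\ge1$ such that, for $M\ge2$ points and $m\ge C_0\log M$, an $m$-row matrix with independent $\mathcal N(0,1/m)$ entries preserves all their norms and distances within a factor two, with probability at least $3/4$.
- *Sudakov's inequality.* If $M$ points $\mathbf v_i$ are $\varepsilon$-separated and $\mathbf z$ is standard Gaussian, then $\mathbb E\max_i\langle\mathbf z,\mathbf v_i\rangle\ge c\,\varepsilon\sqrt{\log M}$ for an absolute $c>0$.

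*Proof.* Scale to $R=1$, and take a maximal $\frac14$-separated subset $\mathbf u_1,\dots,\mathbf u_M$ of $\mathcal U$. It suffices to show $\log M\le C_tk$. Suppose instead that $(\log M)/k$ is large.

Put $m=\lceil C_0\log M\rceil$, draw a Gaussian $\mathbf G$ as above, and set $\mathbf v_i=\mathbf G\mathbf u_i$. Let $O$ set to zero all tensor entries with a repeated index. Put $S'=O\mathbf G^{\otimes t}S$, so that $\dim S'\le km^{t-1}$.

The rows of $\mathbf G$ are independent, so $\mathbb E\|O\mathbf G^{\otimes t}E\|^2\le\|E\|^2$ for every fixed tensor $E$. At most $\binom t2m^{t-1}$ entries of $\mathbf v_i^{\otimes t}$ have a repeated index, and each has mean square at most $C_tm^{-t}$. Hence
$$\mathbb E\operatorname{dist}^2(\mathbf v_i^{\otimes t},S')\le c_t^2+C_t/m .$$
Apply Markov's inequality first to $\mathbf G$ and then to $i$. We obtain a $\mathbf G$ for which the $\mathbf v_i$ are $\frac18$-separated, have norm at most $2$, and at least half of them satisfy
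$$\operatorname{dist}(\mathbf v_i^{\otimes t},S')\le\epsilon:=2\sqrt{c_t^2+C_t/m}.$$

For these $i$ and any $\mathbf z\in\mathbb R^m$,
$$|\langle\mathbf z,\mathbf v_i\rangle|^t\le2^t\|\operatorname{proj}_{S'}\mathbf z^{\otimes t}\|+\epsilon\|\mathbf z\|^t .$$
The tensors in $S'$ are symmetric and vanish at repeated indices. For Gaussian $\mathbf z$ this gives $\mathbb E\|\operatorname{proj}_{S'}\mathbf z^{\otimes t}\|^2=t!\dim S'$. Therefore, over these $i$,
$$\mathbb E\max_i\langle\mathbf z,\mathbf v_i\rangle\le\sqrt m\,\big[2(t!\,k/m)^{1/(2t)}+\epsilon^{1/t}\big].$$
Sudakov's inequality bounds the left side below by an absolute constant times $\sqrt m$. This is a contradiction when $c_t$ is small and $m/k$ is large, both in terms of $t$. ∎

### B. Quadruples

The fourth moments of the true and reference profiles can differ wherever a variable is repeated. We show that the difference splits into pieces of total rank $O(F)$, and that each piece is bounded on every dyadic spectral band of the second-moment matrix.

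The splitting rests on the next lemma, which is related to results on almost invariant subspaces [18].

**Lemma 3.** Let $\mathbf D$ be a symmetric block matrix with $-\boldsymbol\Lambda\preceq\mathbf D\preceq\boldsymbol\Lambda$, where the diagonal blocks of $\boldsymbol\Lambda$ have operator norm at most $1$. Let $r=\mathbb E\operatorname{rank}\mathbf D[B,B^c]$ for a uniformly random set $B$ of block indices. Then there is a symmetric block-diagonal $\mathbf E$ with $\|\mathbf E\|_{\rm op}\le2$ and $\operatorname{rank}(\mathbf D-\mathbf E)\le40r$.

*Proof.* Let $W=\{(\mathbf v,\mathbf D\mathbf v)\}$ be the graph of $\mathbf D$. Let $\varepsilon$ be a uniformly random blockwise change of signs, acting on both components. For subspaces $V$, define
$$\partial(V,W)=\dim(V+W)-\dim(V\cap W),\qquad\psi(V)=\mathbb E\,\partial(V,\varepsilon W).$$
Then $\psi(W)=2\,\mathbb E\operatorname{rank}(\mathbf D-\varepsilon\mathbf D\varepsilon)=4r$.

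We have $\partial(V,W)=2\dim(V+W)-\dim V-\dim W$, and $(V\cap V')+W\subseteq(V+W)\cap(V'+W)$. It follows that
$$\psi(V+V')+\psi(V\cap V')\le\psi(V)+\psi(V').$$
A sum of minimizers of $\psi$ is thus a minimizer. The largest minimizer $V$ is unique, so it is invariant under all changes of signs. Consequently it is a direct sum $\bigoplus_jV_j$ over the blocks, and $\partial(V,W)=\psi(V)\le4r$.

For each $j$, choose a linear map $\mathbf E_j$ such that $(\mathbf v,\mathbf E_j\mathbf v)\in V_j$ whenever $\mathbf v$ is the first component of an element of $V_j$. Let $\mathbf E=\bigoplus_j\mathbf E_j$. If $(\mathbf v,\mathbf D\mathbf v)\in V$, then $(\mathbf 0,(\mathbf D-\mathbf E)\mathbf v)\in V$. Such $\mathbf v$ form a subspace of codimension $\dim W-\dim(V\cap W)$. The elements of $V$ with zero first component meet $W$ trivially, so they have dimension at most $\dim V-\dim(V\cap W)$. Hence $\operatorname{rank}(\mathbf D-\mathbf E)\le\partial(V,W)\le4r$. Replacing $\mathbf E$ by its symmetric part gives rank at most $8r$.

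Let $Z$ be spanned by the eigenvectors of $\mathbf E$ with eigenvalue above $2$. It has an orthonormal basis of vectors supported in single blocks, so the trace of $\boldsymbol\Lambda$ on $Z$ is at most $\dim Z$. On $Z\cap\ker(\mathbf D-\mathbf E)$ we have $\mathbf v^T\boldsymbol\Lambda\mathbf v\ge2\|\mathbf v\|^2$. Since $\boldsymbol\Lambda\succeq0$, we get $2(\dim Z-8r)\le\dim Z$, or $\dim Z\le16r$. The same holds for eigenvalues below $-2$. Setting all these eigenvalues to zero proves the lemma. ∎

Let $\boldsymbol\Sigma=\mathbb E\,\mathbf x\mathbf x^T$ and $\boldsymbol\Gamma=\mathbf I+\boldsymbol\Sigma$. Both are determined by the pairs. The diagonal blocks of $\boldsymbol\Sigma$ have operator norm at most $1$, and the eigenvalues of $\boldsymbol\Gamma$ lie in $[1,N+1]$. Let $\boldsymbol\Pi_\ell$ be the spectral projector of $\boldsymbol\Gamma$ for $[2^\ell,2^{\ell+1})$. There are $\nu=O(\log N)$ such bands.

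Let $\phi(\mathbf a)$ be $\mathbf a\mathbf a^T$ with its diagonal blocks set to zero, and put
$$S_\ell=\operatorname{span}_g\{\boldsymbol\Pi_\ell\,\phi(\mathbf b^g)\,\boldsymbol\Pi_\ell\},\qquad\dim S_\ell\le F .$$

**Lemma 4.** If the true and reference models have the same marginals of order four, then for every $\ell$,
$$\mathbb E\operatorname{dist}^2\big(\boldsymbol\Pi_\ell\,\phi(\mathbf a^H)\,\boldsymbol\Pi_\ell,\ S_\ell\big)\le CF .$$

*Proof.* For a symmetric matrix $\mathbf Y$, put $q_{\mathbf Y}(\mathbf a)=\sum_{i<j}\mathbf a_i^T\mathbf Y_{ij}\mathbf a_j=\frac12\langle\mathbf Y,\phi(\mathbf a)\rangle$. Define the quadratic form
$$\boldsymbol\Delta[\mathbf Y]=\sum_f\lambda_f\,q_{\mathbf Y}(\mathbf a^f)^2-\sum_g\lambda_g^\circ\,q_{\mathbf Y}(\mathbf b^g)^2 .$$
Its matrix has rank at most $2F$, and its blocks are indexed by pairs of edges $\{i,j\}$ of the complete graph on the variables. The block of two disjoint edges is zero, because the quadruples agree.

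Let $\mathbf D_n$ be the principal submatrix on the edges containing $n$, with blocks indexed by the other endpoint. In either model, the second-moment matrix of the profiles is at most $\boldsymbol\Sigma$, and $\mathbf a_n\mathbf a_n^T\preceq\mathbf I$. Hence $\pm\mathbf D_n\preceq\mathbf I\otimes\boldsymbol\Sigma_{-n}$, where $\boldsymbol\Sigma_{-n}$ omits variable $n$. So Lemma 3 applies to $\mathbf D_n$. Write $r_n$ for its parameter $r$.

*Step 1: $\sum_nr_n\le16F$.* Split the variables uniformly at random into two sets. Then move each variable independently, with probability $\frac12$, to a third set $A$. Call the remainders $B$ and $B'$.

Consider the submatrix of $\boldsymbol\Delta$ whose rows are the $A$–$B$ edges and whose columns are the $A$–$B'$ edges. It is block diagonal, with blocks $\mathbf D_n[B,B']$ for $n\in A$. The ranks of these blocks therefore sum to at most $2F$. Keeping each row with probability $\frac12$ keeps at least half the rank in expectation, as one sees by fixing a basis of rows. The same holds, independently, for columns. Taking expectations gives $\frac18\sum_nr_n\le2F$.

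*Step 2: splitting $\boldsymbol\Delta$.* Let $\tilde{\mathbf D}_n$ be $\mathbf D_n$ minus the block-diagonal matrix from Lemma 3. The ranks of the $\tilde{\mathbf D}_n$ sum to at most $640F$. Also $\pm\tilde{\mathbf D}_n\preceq2\,\mathbf I\otimes\boldsymbol\Gamma_{-n}$, and the diagonal blocks of $\tilde{\mathbf D}_n$ have operator norm at most $3$.

Extend these matrices by zero to all edges. Distinct edges share at most one vertex, so
$$\boldsymbol\Delta_0=\boldsymbol\Delta-\sum_n\tilde{\mathbf D}_n$$
is block diagonal. Its operator norm is at most $1+3+3=7$, and its rank is at most $642F$.

*Step 3: restricting to a band.* Write $\boldsymbol\Pi=\boldsymbol\Pi_\ell$ and $\gamma=2^\ell$, and let $\mathbf P_n$ project onto block $n$. Since $\boldsymbol\Pi\preceq\boldsymbol\Gamma/\gamma$ and $\|\mathbf P_n\boldsymbol\Gamma\mathbf P_n\|_{\rm op}\le2$,
$$\|\mathbf P_n\boldsymbol\Pi\|_{\rm op}\le\sqrt{2/\gamma},\qquad\|\boldsymbol\Pi(\mathbf I-\mathbf P_n)\boldsymbol\Gamma^{1/2}\|_{\rm op}\le\sqrt{2\gamma}+\sqrt2\le2\sqrt{2\gamma}.$$
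The scale $\gamma$ cancels in the product. For symmetric $\mathbf Y=\boldsymbol\Pi\mathbf Y\boldsymbol\Pi$ we obtain
$$|\tilde{\mathbf D}_n[\mathbf Y]|\le2\|\mathbf P_n\mathbf Y(\mathbf I-\mathbf P_n)\boldsymbol\Gamma^{1/2}\|^2\le32\|\mathbf Y\|^2,\qquad|\boldsymbol\Delta_0[\mathbf Y]|\le7\|\mathbf Y\|^2 .$$

Within the space of such $\mathbf Y$, take an orthonormal basis $\{\mathbf Y_\alpha\}$ of the orthogonal complement of $S_\ell$. Each $q_{\mathbf Y_\alpha}$ vanishes at every $\mathbf b^g$. The expectation in the lemma therefore equals $4\sum_\alpha\boldsymbol\Delta[\mathbf Y_\alpha]$. The sum of a quadratic form over an orthonormal family is at most its rank times its operator norm. The expectation is thus at most $4(32\cdot640+7\cdot642)F$. ∎

*Proof of Theorem 3.* For a profile $\mathbf a$, let
$$\delta(\mathbf a)=\max_\ell\operatorname{dist}(\boldsymbol\Pi_\ell\phi(\mathbf a)\boldsymbol\Pi_\ell,S_\ell)\le N .$$
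Lemma 4 gives $\mathbb E\,\delta(\mathbf a^H)\le C\sqrt{\nu F}$. For $0\le j\le\lceil\log_2N\rceil$, let $\mathcal V_j$ be the set of profiles with $\delta\le2^j$. These sets are determined by the marginals and $F$. We use the norm $\|\mathbf v\|_*=\max_\ell\|\boldsymbol\Pi_\ell\mathbf v\|$, which satisfies $\|\mathbf v\|\le\sqrt\nu\,\|\mathbf v\|_*$.

Let $\mathcal U\subseteq\mathcal V_j$ have $*$-diameter at most $R$, and fix $\mathbf c\in\mathcal U$. For $\mathbf a\in\mathcal U$ and $\mathbf v=\mathbf a-\mathbf c$,
$$\mathbf v\mathbf v^T=(\mathbf a\mathbf a^T-\mathbf c\mathbf c^T)-(\mathbf c\mathbf v^T+\mathbf v\mathbf c^T).$$
The diagonal blocks of $\mathbf a\mathbf a^T-\mathbf c\mathbf c^T$ have total norm at most $2\|\mathbf v\|$. So $(\boldsymbol\Pi_\ell\mathbf v)^{\otimes2}$ lies within $2^{j+1}+2R\sqrt\nu$ of
$$S_\ell+\{(\boldsymbol\Pi_\ell\mathbf c)\mathbf w^T+\mathbf w(\boldsymbol\Pi_\ell\mathbf c)^T:\ \mathbf w\text{ arbitrary}\}.$$
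The image of this space under $\mathbf G^{\otimes2}$ has dimension at most $F+m$, so the space is $(\sqrt F+1)$-thin.

If $R^2\ge C(2^j+\nu)$, Lemma 2 applies in every band. The common refinement of the resulting partitions splits $\mathcal U$ into at most $\exp(C\nu\sqrt F)$ sets of $*$-diameter at most $R/2$.

Start with $\mathcal U=\mathcal V_j$ and $R=\sqrt{2N}$, and repeat until the condition on $R$ fails. This takes $O(\log N)$ rounds. Let $\mathcal C$ contain one profile from each final set, for every $j$. Then
$$\log|\mathcal C|\le C\sqrt F\log^2N,\qquad\operatorname{dist}^2(\mathbf a,\mathcal C)\le C\nu\,(\delta(\mathbf a)+\nu)$$
for every profile $\mathbf a$. Lemma 1(iii) gives regret at most $C\sqrt F\log^2N$. Lemma 1(i) and (1) finish the proof. ∎

### C. Higher-Order Marginals

We identify a homogeneous polynomial in $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_N)$ with its symmetric tensor. We write $[p]_j$ for the part of degree $j$ of a power series $p$, and only degrees $j\le t$ are used.

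Symmetrization does not increase the norm, so $\|pq\|\le\|p\|\|q\|$ for homogeneous $p$ and $q$. For the same reason, for fixed $l_1,\dots,l_r\ge1$,
$$\Big\|\sum_{A=\{n_1<\dots<n_r\}}\big\langle T_A,\ \boldsymbol\xi_{n_1}^{\otimes l_1}\otimes\dots\otimes\boldsymbol\xi_{n_r}^{\otimes l_r}\big\rangle\Big\|^2\le\sum_A\|T_A\|^2,\tag{5}$$
because the tensors $T_A$ occupy disjoint positions.

Let $\mathbb E_{\mathbf a}$ denote expectation under the product PMF with profile $\mathbf a$. Its moment generating function is
$$M_{\mathbf a}=\prod_nM_{\mathbf a,n},\qquad M_{\mathbf a,n}=\sum_i\mathbf a_n(i)e^{\boldsymbol\xi_n(i)} .$$
Since $\|\mathbf x_n\|=1$ and $\|\mathbf x\|=\sqrt N$, we have $\|[M_{\mathbf a,n}]_j\|\le1$ and $\|[M_{\mathbf a}]_j\|\le N^{j/2}$. Inverting the series gives, for all profiles,
$$\|[1/M_{\mathbf c,n}]_j\|\le C_t,\qquad\|[M_{\mathbf b}/M_{\mathbf c}]_j\|\le C_tN^{j/2}.\tag{6}$$

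**Lemma 5.** (i) If $\mathbf a,\mathbf c$ are profiles with $\|\mathbf a-\mathbf c\|\le R$ and $R\ge1$, then
$$\big\|t!\,[M_{\mathbf a}/M_{\mathbf c}]_t-(\mathbf a-\mathbf c)^{\otimes t}\big\|\le C_tR^{t-1}.$$

(ii) For every profile $\mathbf b$ and function $h(X)$, the series $\Psi=\mathbb E_{\mathbf b}[h\,e^{\langle\boldsymbol\xi,\mathbf x\rangle}]/M_{\mathbf b}$ satisfies $\|[\Psi]_j\|\le C_t(\mathbb E_{\mathbf b}h^2)^{1/2}$.

*Proof.* (i) Put $\mathbf v=\mathbf a-\mathbf c$. Then $M_{\mathbf a}/M_{\mathbf c}=\prod_n(1+\epsilon_n)$, where
$$\epsilon_n=\sum_i\mathbf v_n(i)\,(e^{\boldsymbol\xi_n(i)}-1)\big/M_{\mathbf c,n}.$$
This series begins with $\langle\mathbf v_n,\boldsymbol\xi_n\rangle$, and (6) gives $\|[\epsilon_n]_l\|\le C_t\|\mathbf v_n\|$.

Expand the product in degree $t$. By (5), the terms using $r<t$ factors have total norm at most $C_tR^r$. The terms using $t$ factors give $\mathbf v^{\otimes t}/t!$, except that entries involving the same variable twice are removed. Since $\|\mathbf v_n\|^2\le2$, the removed entries of $\mathbf v^{\otimes t}$ have squared norm at most $2\binom t2R^{2t-2}$.

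(ii) Use the orthogonal decomposition $h=\sum_Ah_A$ under the product PMF $\mathbf b$, in which $h_A$ depends on the variables in $A$ and has mean zero in each of them. Then
$$\Psi=\sum_A\mathbb E_{\mathbf b}\Big[h_A\prod_{n\in A}\tau_n\Big],\qquad\tau_n=e^{\boldsymbol\xi_n(X_n)}/M_{\mathbf b,n}-1 .$$
The series $\tau_n$ has no constant term. Extracting the diagonal of a tensor is a linear contraction into $L^2(\mathbf b_n)$, and it sends $\boldsymbol\xi_n^{\otimes l}$ to $\boldsymbol\xi_n(X_n)^l$. Together with (6), this shows that $[\tau_n]_l$ is the image of $\boldsymbol\xi_n^{\otimes l}$ under a linear map into $L^2(\mathbf b_n)$ of operator norm at most $C_t$.

For each way of writing $j=l_1+\dots+l_r$, the corresponding part of $[\Psi]_j$ therefore has the form (5), with $\|T_A\|^2\le C_t\mathbb E_{\mathbf b}h_A^2$. Sum over $A$ and use $\sum_A\mathbb E_{\mathbf b}h_A^2=\mathbb E_{\mathbf b}h^2$. ∎

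*Proof of Theorem 4.* Let $\mathcal P_t$ be the span of the functions of at most $t$ variables. The marginals of order $2t$ determine the $L^2(P)$ inner product on $\mathcal P_t$. Let $\kappa(\mathbf a)\in[1,\infty]$ be the least constant such that
$$(\mathbb E_{\mathbf a}q)^2\le\kappa(\mathbf a)\,\mathbb E_Pq^2\quad\text{for all }q\in\mathcal P_t .$$
Jensen's inequality gives $\kappa(\mathbf a^f)\le1/\lambda_f$.

Suppose $\kappa(\mathbf a)<\infty$. The reference model induces the same inner product on $\mathcal P_t$, so the Riesz representation theorem gives a function $h$ with
$$\mathbb E_{\mathbf a}q=\sum_g\lambda_g^\circ\,\mathbb E_{\mathbf b^g}[hq]\quad(q\in\mathcal P_t),\qquad\sum_g\lambda_g^\circ\,\mathbb E_{\mathbf b^g}h^2\le\kappa(\mathbf a).$$
Let $\Psi_g$ be the series of Lemma 5(ii) for $\mathbf b^g$ and $h$. The coefficients of $e^{\langle\boldsymbol\xi,\mathbf x\rangle}$ up to degree $t$ lie in $\mathcal P_t$. Hence, for any profile $\mathbf c$,
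$$[M_{\mathbf a}/M_{\mathbf c}]_t=\sum_{j=0}^t\sum_g\lambda_g^\circ\,[M_{\mathbf b^g}/M_{\mathbf c}]_{t-j}\,[\Psi_g]_j .\tag{7}$$

Let $S_{\mathbf c}$ be spanned by all products of $[M_{\mathbf b^g}/M_{\mathbf c}]_{t-j}$ with homogeneous polynomials of degree $j$, for all $g$ and all $j\le t-u-1$. Applying $\mathbf G^{\otimes t}$ amounts to substituting $\boldsymbol\xi=\mathbf G^T\boldsymbol\zeta$, which respects products. The image of $S_{\mathbf c}$ thus has dimension at most $tFm^{t-u-1}$. So $S_{\mathbf c}$ is $k$-thin for $k=tF^{1/(u+1)}$.

The terms of (7) with $j\le t-u-1$ lie in $S_{\mathbf c}$. By (6), Lemma 5(ii) and the Cauchy–Schwarz inequality, the other terms have total norm at most $C_t\sqrt{\kappa(\mathbf a)N^u}$. For $\|\mathbf a-\mathbf c\|\le R$ and $R\ge1$, Lemma 5(i) now gives
$$\operatorname{dist}\big((\mathbf a-\mathbf c)^{\otimes t},S_{\mathbf c}\big)\le C_t\big(R^{t-1}+\sqrt{\kappa(\mathbf a)N^u}\big).$$

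For $0\le i\le\lceil\log_2N\rceil$, let $\mathcal V_i$ be the set of profiles with $\kappa\le2^{it}$. Whenever $R^2\ge C_t2^iN^{u/t}$, Lemma 2 splits any subset of $\mathcal V_i$ of diameter at most $R$ into at most $\exp(C_tk)$ sets of diameter at most $R/2$. Iterate from $R=\sqrt{2N}$ as before.

Let $\mathcal C$ contain one profile from each final set, and one arbitrary profile. The latter serves the profiles with $\kappa>N^t$, since all squared distances are at most $2N$. We obtain
$$\log|\mathcal C|\le C_tF^{1/(u+1)}\log N,\qquad\operatorname{dist}^2(\mathbf a^f,\mathcal C)\le C_t(N^u/\lambda_f)^{1/t}.$$
Averaging with (4) and applying Lemma 1 and (1) proves the theorem. ∎

## VII. Conclusion

Marginals of a fixed order $d$ support asymptotically Bayes-optimal prediction for every rank-$F$ PMF exactly when $F=o(s^{\lfloor d/2\rfloor})$. No condition on the factors is needed, and a polynomial-time rule attains the threshold. In the worst case, the first gain in the threshold over pairs comes from quadruples, for which we found the minimax rate up to logarithms.

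Two questions remain open. For $d\ge6$ we have determined the threshold but not the exact rate below it, where our lower bound is of order $F^{1/\lfloor d/2\rfloor}/s$. We also do not know whether the rates of Theorems 3 and 4 can be attained in polynomial time.
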